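# Deep ReLU Residual Networks Trained by SGD Converge to Neural ODEs with a Learned Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep residual networks with a smooth activation and a weight-tied initialization remain discretizations of neural ordinary differential equations (ODEs) during training. Experiments show that this structure is lost with ReLU, or with independently initialized layers. We determine what replaces it, for networks trained by online stochastic gradient descent (SGD) on high-dimensional Gaussian inputs, over a number of steps proportional to the dimension. For every initialization between weight-tied and independent, the network converges to a neural ODE of the same width, but with a different activation: ReLU is replaced by its convolution with a Gaussian, whose variance depends on the depth and is learned. We derive the training dynamics of the limit and prove that they are well posed. Even when all layers start exactly equal, the variance becomes positive immediately, and we compute its leading term. This never happens with a smooth activation.

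## 1 Introduction

Residual networks (He et al., 2016) are often described as discretizations of neural ODEs (Chen et al., 2018). The description is useful only if it survives training. We study this question for the network

$$h_0=x,\qquad h_k=h_{k-1}+\frac1L\sum_{i=1}^m v_{k,i}\,\sigma(\langle w_{k,i},h_{k-1}\rangle),\quad k\in\{1,\dots,L\},\tag{1}$$

where $L$ is the depth, $m$ is the width, and $h_k,v_{k,i},w_{k,i}\in\mathbb R^q$.

Marion, Wu, Sander and Biau (2024) proved that if $\sigma$ is smooth and all layers are equal at initialization, then gradient flow keeps the weights Lipschitz continuous in $k/L$. The trained network therefore converges to a neural ODE. Their experiments show that both assumptions matter. With independent layers, the trained weights are irregular in depth. With ReLU, they are irregular *even from a weight-tied initialization*. These irregular networks are also the most accurate ones in their study.

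This leaves two questions. How do identical layers, which see the same data, become irregular? And what does the network converge to when they do?

We answer both in the classical high-dimensional regime of online SGD. The noise of SGD, acting on the jump of $\sigma'$, gives each layer its own random component. These components do not vanish as $L\to\infty$, but the network averages over them. Their only effect on the limit is to replace ReLU by

$$\sigma_\Delta(u)=\mathbb E\,\sigma(u+\sqrt\Delta Z)=u\,\Phi\Big(\frac u{\sqrt\Delta}\Big)+\sqrt\Delta\,\phi\Big(\frac u{\sqrt\Delta}\Big),\tag{2}$$

where $Z$ is a standard Gaussian variable with density $\phi$ and distribution function $\Phi$.

**Contributions.** Our main result (Section 4.2) is that, at training time $t$, the ReLU network converges to the neural ODE

$$\frac{dH}{ds}(s)=\sum_{i=1}^m\mathcal V_i(s,t)\,\sigma_{\Delta_i(s,t)}\big(\langle\mathcal W_i(s,t),H(s)\rangle\big),\qquad s\in[0,1].\tag{3}$$

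The weights $\mathcal V,\mathcal W$ are continuous and are the local averages of the trained weights, and $\Delta$ is the local variance of the $w_{k,i}$. Together they solve a closed deterministic system. The result holds for weight-tied, independent and intermediate initializations, as $L$ and $q$ tend to infinity with $L$ at most polynomial in $q$.

The weight-tied case is the hardest, because the system starts at $\Delta=0$, where it is not Lipschitz. We prove that exactly one solution leaves this point immediately, that it satisfies $\sqrt{2\Delta}\sim\kappa t^3$ for an explicit $\kappa>0$ (Section 4.1), and that SGD selects it. For smooth activations, the same theory gives $\Delta\equiv0$ (Section 4.3).

## 2 Related work

**Residual networks and neural ODEs.** ODE limits of trained networks were obtained by Avelin and Nyström (2021) for weights shared throughout training, by Sander et al. (2022) for linear networks, and by Marion et al. (2024) for smooth nonlinear ones. The last paper also gives a one-dimensional ReLU example in which smoothness is lost. That example starts from weights of alternating signs, and does not address tied weights or identify a limit.

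**Independent initialization.** Chizat (2025) showed that depth averages over independently initialized layers, which leads to a mean ODE of infinite width. We use this averaging principle in Lemma 9. Chaintron et al. (2026a,b) let the dimension diverge as well, for a fixed number of gradient steps, and the second of these papers formulates the limit in a Hilbert space. Feng and Lu (2026) describe the fluctuations under gradient flow. These works give rates and allow general data, which we do not. They assume smooth activations, and the disorder in their limits is inherited from the initialization. In our setting it can be created by training.

**High-dimensional SGD.** Describing online SGD by the inner products of the weights goes back to Saad and Solla (1995) and Biehl and Schwarze (1995). Rigorous versions include Goldt et al. (2019), Ben Arous et al. (2022) and Veiga et al. (2022). Straat and Biehl (2019) derive the equations for shallow ReLU networks. Gaussian smoothing with a trainable variance appears for wide, independently initialized two-layer networks in Abbe et al. (2022). Chen et al. (2023) study the opposite of our effect, in which SGD noise merges neurons. We know of no earlier limit theorem for infinitely deep ReLU networks in this regime.

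**Splitting under a common noise.** Particles carried by the same rough random field can separate in finite time from arbitrarily close positions (Bernard et al., 1998; Le Jan and Raimond, 2002). This phenomenon, called spontaneous stochasticity, guided our work. Our proofs use different tools, namely Gaussian interpolation (Talagrand, 2011, Section 1.3) and an argument modeled on the uniqueness criterion of Nagumo (1926).

## 3 Definitions and notation

**Residual network.** Except in Section 4.3, $\sigma(u)=\max(u,0)$ and $\sigma'(u)=\mathbf 1_{u>0}$. A *unit* $\alpha=(k,i)$ of (1) has *layer* $k$, *channel* $i$, and preactivation $u_\alpha=\langle w_\alpha,h_{k-1}\rangle$. The output is $F=\langle b,h_L\rangle$, for a fixed unit vector $b$.

**Data and loss.** The input is $x\sim\mathcal N(0,I_q)$. The label $y\in\mathbb R$ depends on $x$ through $\Theta x=(\langle\theta_j,x\rangle)_{j\le d}$, where the $\theta_j$ are orthonormal, and its conditional law does not depend on $q$. Enlarging this family if necessary, we take $b=\theta_1$.

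The loss $\ell(f,y)$ has a derivative $\ell'$ in $f$ that is Lipschitz in $f$ uniformly in $y$, and $\ell'(0,y)$ has finite moments of all orders. We assume that

$$\rho_0(f,\zeta)=\mathbb E[\ell(f,y)\mid\Theta x=\zeta],\qquad \rho_j(f,\zeta)=\mathbb E[\ell'(f,y)^j\mid\Theta x=\zeta],\quad j\in\{1,2\},$$

are $\mathcal C^2$, and grow at most polynomially together with their first two derivatives. This covers the square loss with a smooth target and Gaussian noise, and the logistic loss with smooth class probabilities. We set $\mu_j=\mathbb E[\ell'(\langle b,x\rangle,y)^j]$.

**Initialization.** For $\Delta_0\in[0,1]$, we take

$$v_{k,i}=0,\qquad w_{k,i}=\sqrt{1-\Delta_0}\,\omega_i+\sqrt{\Delta_0}\,\omega_{k,i},$$

where the $\omega$'s are independent $\mathcal N(0,I_q/q)$ vectors. The case $\Delta_0=0$ is the weight-tied scheme of Marion et al. (2024), and $\Delta_0=1$ gives independent layers.

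**Training algorithm.** Each step draws a fresh sample and computes $r=\ell'(F,y)$ and

$$p_L=rb,\qquad g_{k,i}=\langle v_{k,i},p_k\rangle\,\sigma'(u_{k,i}),\qquad p_{k-1}=p_k+\frac1L\sum_i w_{k,i}\,g_{k,i}.\tag{4}$$

The weights are then updated by

$$w_{k,i}\leftarrow w_{k,i}-\eta\,g_{k,i}\,h_{k-1},\qquad v_{k,i}\leftarrow v_{k,i}-\eta\,\sigma(u_{k,i})\,p_k.\tag{5}$$

This is SGD with learning rate $\eta L$. We use the standard scaling $\eta=\gamma/q$ with $\gamma>0$, and time $t$ refers to step $\lfloor t/\eta\rfloor$. Throughout, $m,d,\gamma$ are fixed, $q\to\infty$, and $L=L(q)\to\infty$ is bounded by a polynomial in $q$.

**Neural ODE.** The limit lives in a separable Hilbert space $\mathcal H$ containing the $\theta_j$. There, $x$ is a standard Gaussian, meaning that $z\mapsto\langle z,x\rangle$ is a linear isometry from $\mathcal H$ to centered Gaussian variables.

A *profile* consists of continuous functions $\mathcal W_i,\mathcal V_i:[0,1]\to\mathcal H$ and $\Delta_i:[0,1]\to[0,\infty)$, for $i\le m$. It defines $H$ through (3) and $H(0)=x$. Since $H(s)-x\in\mathcal H$, the preactivations $U_i(s)=\langle\mathcal W_i(s),H(s)\rangle$ are well defined. The backward pass is

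$$P(1)=\ell'(\langle b,H(1)\rangle,y)\,b,\qquad -\frac{dP}{ds}=\sum_i\mathcal W_i\,\mathcal G_i,\qquad\mathcal G_i=\mathcal A_i\,\sigma'_{\Delta_i}(U_i),\qquad\mathcal A_i=\langle\mathcal V_i,P\rangle.$$

The *overlaps* of a profile are the inner products among the vectors $\theta_j,\mathcal W_i(s),\mathcal V_i(s)$. We identify profiles with the same overlaps and the same $\Delta$. The *size* of a profile is the supremum of $(\|\mathcal W_i\|^2+\Delta_i)^{1/2}$ and $\|\mathcal V_i\|$.

**Training dynamics of the neural ODE.** Define

$$\mathsf d(\mathcal W_i(s))=-\mathbb E[\mathcal G_i(s)H(s)],\qquad\mathsf d(\mathcal V_i(s))=-\mathbb E[\sigma_{\Delta_i(s)}(U_i(s))P(s)],\qquad\mathsf d(\theta_j)=0,$$

where $\mathbb E[\mathcal Gx]$ is the vector representing $z\mapsto\mathbb E[\mathcal G\langle z,x\rangle]$. Let $\mathsf g(\mathcal W_i(s))=\mathcal G_i(s)$, and let $\mathsf g$ vanish on the other vectors. The overlaps and the variances evolve by

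$$\partial_t\langle z,z'\rangle=\langle\mathsf d(z),z'\rangle+\langle z,\mathsf d(z')\rangle+\gamma\,\mathbb E[\mathsf g(z)\mathsf g(z')],\tag{6}$$

$$\partial_t\Delta_i=-2\Delta_i\,\mathbb E[\mathcal A_i\,\sigma''_{\Delta_i}(U_i)]+\gamma\,\mathbb E\big[\mathcal A_i^2\,\mathrm{Var}_Z\,\sigma'(U_i+\sqrt{\Delta_i}Z)\big].\tag{7}$$

Equation (6) has the usual form of high-dimensional SGD, applied to (3). The first term of (7) is gradient flow on the parameter $\sqrt{\Delta_i}$, and the second comes from the noise. Our initialization corresponds to

$$\mathcal V_i\equiv0,\qquad\mathcal W_i\equiv\sqrt{1-\Delta_0}\,\omega_i,\qquad\Delta_i\equiv\Delta_0,\tag{8}$$

where now the $\omega_i$ and $\theta_j$ form an orthonormal family.

A *solution* is a family of profiles of locally bounded size that satisfies (6)–(7) in integral form, and such that $\min_{i,s}\Delta_i(s,t)>0$ for every $t>0$.

**Proposition 1.** *From any profile with $\min\Delta>0$, there is a unique maximal solution, defined on an interval $[0,T^*)$. It satisfies $\Delta_i(s,t)\ge e^{-t/\gamma}\Delta_i(s,0)$. If $T^*<\infty$, its size is unbounded.*

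## 4 Large-depth limit of ReLU residual networks

We first solve the limiting system from the weight-tied state, and then state the convergence of SGD. All proofs are in the appendix.

### 4.1 Spontaneous smoothing from a weight-tied initialization

When $\Delta_0=0$ we assume $\mu_1\neq0$. This says that training starts: if $\mu_1=0$, the right-hand sides of (6)–(7) vanish at (8).

**Proposition 2.** *Assume $\Delta_0=0$ and $\mu_1\ne0$. There is a unique maximal solution starting from (8). It is defined on an interval $[0,T^*)$, and its size is unbounded if $T^*<\infty$. As $t\to0$, uniformly in $i$ and $s$,*

$$\sqrt{2\Delta_i(s,t)}=\kappa\,t^3\,(1+O(t)),\qquad\kappa=\frac{\gamma\,\mu_1^2\,\mu_2}{12\pi^2}.\tag{9}$$

The variance can leave zero because the last term of (7) is of order $\sqrt\Delta$. Indeed, $\mathrm{Var}_Z\,\sigma'$ is of order one when $U_i$ is within $\sqrt\Delta$ of the kink. The factor $\gamma$ in $\kappa$ shows that the effect comes from the noise of SGD.

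### 4.2 Convergence of stochastic gradient descent

For $a>0$, let $\bar w_i(s,t)$ and $\bar v_i(s,t)$ be the averages of $w_{k,i}(t)$ and $v_{k,i}(t)$ over the layers with $|k/L-s|\le a$.

**Theorem 3.** *Consider the ReLU network (1) trained by (5). Assume $\Delta_0>0$ or $\mu_1\neq0$. Let $(\mathcal W,\mathcal V,\Delta)$ be the solution starting from (8), and let $T<T^*$. The following statements hold **as $q$ and $L$ tend to infinity**.*

*(i) Fix $\delta>0$. In probability, uniformly over $t\le T$ and over layers with $k=l$ or $|k-l|\ge\delta L$,*

$$\langle w_{k,i},w_{l,j}\rangle-\big\langle\mathcal W_i(\tfrac kL,t),\mathcal W_j(\tfrac lL,t)\big\rangle-\mathbf 1_{(k,i)=(l,j)}\,\Delta_i(\tfrac kL,t)\longrightarrow0.$$

*All other inner products among the weights of these layers and the $\theta_j$ converge in the same sense to the corresponding overlaps. If $\Delta_0>0$, one can take $\delta=0$.*

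*(ii) The population risk of the network converges to that of the neural ODE (3), in probability and uniformly over $t\le T$.*

*(iii) Let $\bar H$ solve the following neural ODE in $\mathbb R^q$:*

$$\bar H(0)=x,\qquad\frac{d\bar H}{ds}=\sum_{i=1}^m\bar v_i(s,t)\,\sigma_{\Delta_i(s,t)}\big(\langle\bar w_i(s,t),\bar H(s)\rangle\big).$$

*Then, for every $\varepsilon>0$,*

$$\lim_{a\to0}\limsup_{q\to\infty}\mathbb P\Big(\sup_{t\le T,\ s\le1}\mathbb E_x\big\|h_{\lfloor Ls\rfloor}-\bar H(s)\big\|^2>\varepsilon\Big)=0.$$

The norm in (iii) is the unnormalized Euclidean norm, in which $h_k-x$ is of order one. By (i), the condition $T<T^*$ holds whenever the SGD weights stay bounded in probability on $[0,T]$.

**Corollary 4.** *Assume $\Delta_0=0$ and $\mu_1\neq0$.*

*(i) For every $t\in(0,T^*)$, every $i$ and every $\delta>0$,*

$$\min_{|k-l|\ge\delta L}\|w_{k,i}(t)-w_{l,i}(t)\|^2\ge2\min_s\Delta_i(s,t)-o_{\mathbb P}(1).$$

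*The lower bound is positive and independent of $\delta$, so the weights have no modulus of continuity in depth that is uniform in $L$.*

*(ii) For small $t>0$, the output of (3) is not almost surely equal to the output of any profile with $\Delta\equiv0$, whatever its finite width.*

We sketch the proof of Theorem 3(i). The Gram matrix $G$ of the weights approximately solves an equation $\dot G=\Psi(G)$ that is not Lipschitz. We compare it with the Gram matrix of an ideal network, in which each unit has a private direction of variance $\Delta$. Interpolating between the two matrices lets us use the regularity of the ideal network alone. This suffices once $\Delta$ is bounded below.

Near $t=0$ in the weight-tied case, errors are $O(t^6)$ and can be amplified at rate $6/t$. This is exactly the borderline at which uniqueness can fail. The order of the layers resolves it. Because later layers see the output of earlier ones, the weights at depths $s$ and $s'$ differ by an amount of order $t^3|s-s'|$ in the direction $b$. This brings the rate strictly below $6/t$, which forces the errors to vanish.

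### 4.3 Generalizations to other activations and initializations

For a general activation, define $\sigma_\Delta$ by the expectation in (2).

**Proposition 5.** *Assume that $\sigma$ is $\mathcal C^3$, with bounded derivatives of orders one to three, and allow $\Delta\ge0$ in the definition of a solution. For every $\Delta_0\in[0,1]$, there is a unique maximal solution starting from (8), and Theorem 3 holds with $\delta=0$. If $\Delta_0=0$, then $\Delta\equiv0$. If $\Delta_0>0$, then $\Delta>0$ on $[0,T^*)$.*

The proof of Theorem 3 also applies to any initialization for which statement (i) holds at $t=0$, with $\delta=0$, for some profile with $\min\Delta>0$. This includes nonzero outer weights and weights correlated with the target.

## 5 Comparison with numerical experiments

We report no new experiments. Marion et al. (2024, Table 1) train six types of networks on CIFAR-10 with SGD. Our results give the same pattern of smoothness.

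| Activation | Initialization | Observed weights | Limit proved here |
|---|---|---|---|
| Identity, GELU | Weight-tied | Smooth | $\Delta\equiv0$ |
| Identity, GELU | Independent | Irregular | $\Delta>0$ |
| ReLU | Weight-tied | Irregular | $\Delta>0$ for $t>0$ |
| ReLU | Independent | Irregular | $\Delta>0$ |

Their networks are convolutional and normalized, and they reuse data. Our theorems therefore suggest an explanation of these observations without applying to them directly.

## 6 Conclusion

Weights that are irregular in depth are compatible with a neural ODE limit. Under high-dimensional SGD, the irregularity reduces to one function per channel, which smooths the activation and is trained with the weights. With ReLU, it appears even when the initialization contains none.

Our analysis is restricted to Gaussian inputs, fixed width, a fixed readout and bounded time horizons, and it gives no rates. The long-time behavior of $\Delta$ and its effect on the final risk remain open.

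# Appendix

**Organization of the Appendix.** Section A studies the vector field that drives the Gram matrix. Section B compares its approximate trajectories. Section C proves the results of the main text.

## A Some results for general Gram matrices

**Model.** A *network* is a family $(\theta_j,w_\alpha,v_\alpha)$ in a Euclidean space of any dimension, with orthonormal $\theta_j$. The letters $z,z'$ denote its members and index its Gram matrix $G$. Let $\mathcal B_R$ be the convex set of such matrices with all $\|z\|\le R$. We write $\beta<\alpha$ when $\beta$ is in a strictly earlier layer than $\alpha$.

The variables $X_z=\langle z,x\rangle$ have covariance $G$, and

$$\langle z,h_k\rangle=X_z+\frac1L\sum_{\beta\text{ in layers}\le k}\langle z,v_\beta\rangle\,\sigma(u_\beta).\tag{10}$$

For $\alpha$ in layer $k$, put $\mathsf d(w_\alpha)=-\mathbb E[g_\alpha h_{k-1}]$, $\mathsf d(v_\alpha)=-\mathbb E[\sigma(u_\alpha)p_k]$ and $\mathsf g(w_\alpha)=g_\alpha$. All other values of $\mathsf d$ and $\mathsf g$ are zero. The right-hand side of (6) then depends only on $G$, and we denote it by $\Psi(G)_{zz'}$. We abbreviate $\rho_j=\rho_j(F,\Theta x)$.

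**Constants and envelopes.** Constants $C$ and exponents $p$ may depend on $R,m,d,\gamma$, the data and the loss, but never on $L$ or the dimension. An *envelope* is a variable $\Lambda=1+\sum_j|\langle\mathbf n_j,x\rangle|$, with deterministic vectors such that $\sum_j\|\mathbf n_j\|\le C$. Its moments are bounded, and it may change from line to line.

Grönwall's inequality gives $\|h_k-x\|\le C\Lambda\max_\alpha\|v_\alpha\|$ and $\|p_k\|\le C|r|$. Thus $\mathsf d$ and the entries of $\Psi$ are bounded on $\mathcal B_R$.

**Floors.** We say that $G$ has *floor* $\nu>0$ if $G-\nu I_w$ is positive semidefinite, where $I_w$ is the identity on the indices $w_\alpha$ and zero elsewhere. We can then realize $w_\alpha=w_\alpha^\circ+\sqrt\nu\,e_\alpha$, where the $e_\alpha$ are orthonormal and orthogonal to all $w^\circ_\beta,v_\beta,\theta_j$. We put $\xi_\alpha=\langle e_\alpha,x\rangle$.

**Close pairs.** Two indices are *$\delta$-close* if they belong to layers $k,l$ with $0<|k-l|<\delta L$. Let $\|E\|_\delta$ be the maximum of $|E_{zz'}|$ over the pairs that are not $\delta$-close. In particular, $\|E\|_0$ is the maximum over all entries.

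**Short-time matrices.** Let $G^0$ be the Gram matrix of the network with $v_\alpha=0$ and $w_{k,i}=\omega_i$, as in (8). Let $c=-\mu_1/\sqrt{2\pi}$. Let $G^1$ have entries $c$ at $(v_\alpha,b)$ and $(b,v_\alpha)$, and zero elsewhere. Define the convex set of Gram matrices

$$\mathcal K_t=\{G:\|G-G^0-tG^1\|_0\le Mt^2\}.$$

Statements about $\mathcal K_t$ hold for any fixed $M$ and for $t\le t_0$, where $t_0$ and the constants depend on $M$.

**Mollification.** We often replace $\sigma$ by $\sigma*\chi$, where $\chi$ is a smooth probability density supported in $[-1,1]$. The activation then has second derivative $\chi$. No constant depends on $\chi$.

Let $\varpi=\max|\langle w_\alpha,v_\beta\rangle|$, which is $O(t^2)$ on $\mathcal K_t$. Differentiating (10) and applying Grönwall's inequality gives

$$\frac{\partial\langle z,h_k\rangle}{\partial X_{z'}}=\mathbf 1_{z=z'}+O\Big(\frac1L\Big),\qquad\frac{\partial u_\alpha}{\partial X_{w_\beta}}=\mathbf 1_{\alpha=\beta}+O\Big(\frac\varpi L\Big)\mathbf 1_{\beta<\alpha}.\tag{11}$$

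The derivatives of $u_\alpha$ depend only on the variables $X_{w_\beta}$ with $\beta<\alpha$. The derivative of $u_\alpha$ with respect to $x$ in a direction $\mathbf n$ is

$$\nabla_{\mathbf n}u_\alpha=\langle\mathbf n,w_\alpha\rangle+O\big(\varpi\max_\beta|\langle\mathbf n,w_\beta\rangle|\big).\tag{12}$$

### A.1 Densities of the preactivations

**Lemma 6.** *Consider a mollified network and units $\alpha\neq\beta$. Let $\chi_\alpha,\chi_\beta$ be any probability densities evaluated at $u_\alpha,u_\beta$. Put $B_1=\mathbb E[\Lambda^p\chi_\alpha]$ and $B_2=\mathbb E[\Lambda^p\chi_\alpha\chi_\beta]$.*

*(i) If $G\in\mathcal B_R$ has floor $\nu$, then $B_1\le C/\sqrt\nu$ and $B_2\le C/\nu$.*

*(ii) If $G\in\mathcal K_t$, then $B_1\le C$. If the channels of $\alpha$ and $\beta$ differ, then also $B_2\le C$.*

*(iii) If $G\in\mathcal K_t$ has floor $\nu$ and the channels agree, then $B_2\le C/\sqrt\nu$ and*

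$$\mathbb E[\rho_2\chi_\alpha\chi_\beta]\le\frac{\mu_2+Ct}{2\pi\sqrt{2\nu}}.$$

*(iv) If $G\in\mathcal K_t$, the channels agree, and $|\langle w_\beta-w_\alpha,b\rangle|\ge C_1t^4$ for a large enough constant $C_1$, then $B_2\le C/|\langle w_\beta-w_\alpha,b\rangle|$.*

*The bounds on $B_1$ also hold without mollification.*

*Proof.* Choose two nearly orthonormal vectors, write $x=\zeta_1\mathbf n_1+\zeta_2\mathbf n_2+x^\perp$, and let $\pi$ be the density of $\zeta$. Suppose that, for each $x^\perp$, the map $\zeta\mapsto(u_\alpha,u_\beta)$ is injective, with Jacobian at least $J$ in absolute value. A change of variables then gives, for $f\ge0$,

$$\mathbb E[f\chi_\alpha\chi_\beta]\le J^{-1}\,\mathbb E\big[\sup_\zeta f(x)\pi(\zeta)\big].\tag{13}$$

For $f=\Lambda^p$, the last expectation is bounded because $\Lambda(x)\le\Lambda(x^\perp)+C\|\zeta\|$. The same argument in one dimension bounds $B_1$. It only requires $u_\alpha$ to be Lipschitz in $\zeta_1$, with slope bounded below.

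For (i), take $\mathbf n_1=e_\alpha$ and $\mathbf n_2=e_\beta$. The map is triangular, with both diagonal derivatives equal to $\sqrt\nu$.

In the other cases, take $\mathbf n_1=w_\alpha$, so that $\nabla_{\mathbf n_1}u_\alpha=1+O(t^2)$. By (12), the Jacobian is:

- $1+O(t^2)$ in (ii), with $\mathbf n_2=w_\beta$;
- $\sqrt{2\nu}\,(1+O(t^2))$ in (iii), with $\mathbf n_2=(e_\beta-e_\alpha)/\sqrt2$;
- $\langle w_\beta-w_\alpha,b\rangle+O(t^4)$ in (iv), with $\mathbf n_2=b$.

Each level set of $u_\alpha$ is a graph over $\zeta_2$. Since the Jacobian does not vanish, $u_\beta$ is strictly monotone along it. This proves injectivity.

It remains to obtain the constant in (iii). We have $2\nu\le\|w_\alpha-w_\beta\|^2=O(t^2)$. Hence the Gram matrix of $(\mathbf n_1,\mathbf n_2)$ is $I+O(t)$, and $\pi(\zeta)\le(1+Ct)e^{-\|\zeta\|^2/4}/(2\pi)$. Moreover, $(F,\Theta x)$ differs from $(\langle b,x^\perp\rangle,\Theta x^\perp)$ by at most $Ct(\Lambda(x^\perp)+\|\zeta\|)$. The expectation of $\rho_2$ at the latter point is $\mu_2+O(t)$, so (13) concludes. ∎

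### A.2 Gaussian interpolation

A *basic expectation* is a quantity

$$I(G)=\mathbb E\Big[f\prod_{\alpha\in S}\sigma'(u_\alpha-\vartheta)\Big],\qquad f=\varphi\big(\Theta x,F,\langle z,h_k\rangle,\sigma(u_{\alpha_0})\big).$$

Here $S$ is a set of units, $\vartheta\in\mathbb R$, and $\varphi$ is a fixed $\mathcal C^2$ function that grows at most polynomially together with its first two derivatives. We call $I$ *$\delta$-separated* if no two of the indices $z,w_{\alpha_0},w_\alpha$ ($\alpha\in S$) that occur in it are $\delta$-close.

In this subsection and the next, $G,G'\in\mathcal B_R$, $\delta\in[0,1]$, and

$$E=G'-G,\qquad\epsilon=\|E\|_\delta+\delta,\qquad G_\lambda=G+\lambda E,\qquad\psi(\epsilon)=\epsilon\log(e+1/\epsilon).$$

We write $E_{\alpha\beta}$ for $E_{w_\alpha w_\beta}$. A *critical pair* consists of two distinct units in the same channel. For such a pair, put

$$D_{\alpha\beta}=E_{\alpha\alpha}+E_{\beta\beta}-2E_{\alpha\beta},\qquad K_{\alpha\beta}=\sup_\chi\int_0^1\mathbb E_{G_\lambda}[\rho_2\,\chi(u_\alpha)\chi(u_\beta)]\,d\lambda,$$

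where the expectation refers to the network mollified by $\chi$.

**Lemma 7.** *Suppose that $G'$ has floor $\nu$ and that $I$ is $\delta$-separated. Let $N=1+|S|$.*

*(i) We have $|I(G')-I(G)|\le CN^2\psi(\epsilon)/\nu$.*

*(ii) If $G,G'\in\mathcal K_t$, then $|I(G')-I(G)|\le CN^2\epsilon/\sqrt\nu$. If moreover $|S|\le2$ and $S$ is not a critical pair, then $|I(G')-I(G)|\le C\epsilon(1+|S|\,t^2/\sqrt\nu)$.*

*(iii) If $G,G'\in\mathcal K_t$, $S=\{\alpha,\beta\}$ is critical, $f=\rho_2$ and $\vartheta=0$, then*

$$|I(G')-I(G)|\le\tfrac12K_{\alpha\beta}|D_{\alpha\beta}|+C\epsilon(1+t^2/\sqrt\nu).$$

*Proof.* **The interpolation formula.** Mollify the activation. Use (10), with coefficients taken from $G_\lambda$, to regard all quantities as functions of $(\lambda,X)$. Gaussian integration by parts gives $\frac d{d\lambda}\mathbb E_{G_\lambda}Y=\mathbb E_{G_\lambda}\mathcal LY$, where

$$\mathcal L=\partial_\lambda+\frac12\sum_{z,z'}E_{zz'}\frac{\partial^2}{\partial X_z\partial X_{z'}}.$$

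We have $\mathcal L(YY')=Y\mathcal LY'+Y'\mathcal LY+\Gamma(Y,Y')$, with

$$\Gamma(Y,Y')=\sum_{z,z'}E_{zz'}\frac{\partial Y}{\partial X_z}\frac{\partial Y'}{\partial X_{z'}}.$$

Each index is close to $O(\delta L)$ others, so $L^{-1}\sum_{z'}|E_{zz'}|\le C\epsilon$ for all $z$. By (11), for any units $\alpha,\beta$,

$$\Gamma(u_\alpha,u_\beta)=E_{\alpha\beta}+O(\varpi\epsilon).\tag{14}$$

Likewise, separation gives $|\Gamma(Y,Y')|\le C\epsilon$ when $Y,Y'$ are arguments of $\varphi$ or preactivations of units in $S$.

Apply $\mathcal L$ to (10), using $\mathcal L\sigma(u)=\sigma'(u)\mathcal Lu+\frac12\chi(u)\Gamma(u,u)$ and $L^{-1}\sum_\beta|E_{zv_\beta}\sigma(u_\beta)|\le C\epsilon\Lambda$. Grönwall's inequality and the chain rule yield

$$|\mathcal Lu_\alpha|\le C\epsilon\Big(\Lambda+\frac\varpi L\sum_{\beta<\alpha}\chi(u_\beta)\Big),\qquad|\mathcal Lf|\le C\epsilon\Lambda^p\Big(1+\chi(u_{\alpha_0})+\frac1L\sum_\beta\chi(u_\beta)\Big).\tag{15}$$

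Let $\Pi$ be the product over $S$, with subscripts indicating omitted factors. Put $\chi_\alpha=\chi(u_\alpha-\vartheta)$ and $\chi'_\alpha=\chi'(u_\alpha-\vartheta)$. With all sums taken over $S$,

$$\begin{aligned}\mathcal L(f\Pi)={}&\Pi\,\mathcal Lf+\sum_\alpha\Pi_\alpha\chi_\alpha\big(\Gamma(f,u_\alpha)+f\mathcal Lu_\alpha\big)\\&+\frac12\sum_{\alpha\ne\beta}f\,\Pi_{\alpha\beta}\,\chi_\alpha\chi_\beta\,\Gamma(u_\alpha,u_\beta)\\&+\frac12\sum_\alpha f\,\Pi_\alpha\,\chi'_\alpha\,\Gamma(u_\alpha,u_\alpha).\end{aligned}\tag{16}$$

No term contains two densities at the same unit. The matrix $G_\lambda$ has floor $\lambda\nu$. Let $B_1,B_2$ now denote the bounds of Lemma 6 for $G_\lambda$, taken uniformly over units. The first line of (16) has expectation at most $C\epsilon(1+NB_1+|S|\varpi B_2)$, and the second at most $CN^2\epsilon B_2$.

For the third line, let $\Upsilon$ be any bounded function of $(X_{w_\beta})_{\beta<\alpha}$. Integration by parts in $\xi_\alpha$ gives

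$$\begin{aligned}\big|\mathbb E[\chi'_\alpha\Upsilon f\Pi_\alpha]\big|&=\Big|\mathbb E\Big[\chi_\alpha\Upsilon\Big(\frac{\xi_\alpha f\Pi_\alpha}{\sqrt{\lambda\nu}}-\frac{\partial(f\Pi_\alpha)}{\partial X_{w_\alpha}}\Big)\Big]\Big|\\&\le C\|\Upsilon\|_\infty\Big(\frac{B_1}{\sqrt{\lambda\nu}}+NB_2\Big).\end{aligned}\tag{17}$$

This applies to $\Upsilon=\Gamma(u_\alpha,u_\alpha)$.

After integrating in $\lambda$, we can remove the mollification at any endpoint where the preactivations have no atoms. By Lemma 6, this is the case if $\lambda>0$ or $G_\lambda\in\mathcal K_t$.

**Proof of (i).** We may assume $0<\epsilon<1/2$. Let $\lambda_0=\epsilon^4$. By Lemma 6(i), $|\mathbb E\mathcal L(f\Pi)|\le CN^2\epsilon/(\lambda\nu)$, so

$$|I(G')-I(G_{\lambda_0})|\le CN^2\psi(\epsilon)/\nu.\tag{18}$$

For $\alpha\in S$, apply (18) with $1+f^2$, the set $\{\alpha\}$ and thresholds $\vartheta\pm2\epsilon$, and subtract. Together with Lemma 6(i) for $G'$, this gives

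$$\mathbb E_{G_{\lambda_0}}\big[(1+f^2)\mathbf 1_{|u_\alpha-\vartheta|\le\epsilon}\big]\le C\psi(\epsilon)/\nu.\tag{19}$$

Couple $X\sim\mathcal N(0,G)$ with $\sqrt{1-\lambda_0}X+\sqrt{\lambda_0}X'$, where $X'\sim\mathcal N(0,G')$ is independent. Between $G$ and $G_{\lambda_0}$, both $f$ and $u_\alpha$ move by $O(\epsilon^2)$ in every $L^p$.

An indicator $\sigma'(u_\alpha-\vartheta)$ can change only on the event in (19), or if $u_\alpha$ moves by more than $\epsilon$. The latter event has probability $O(\epsilon^2)$. By the Cauchy–Schwarz inequality, $|I(G_{\lambda_0})-I(G)|\le CN\psi(\epsilon)/\nu$, which proves (i).

**Proof of (ii) and (iii).** Now $B_1\le C$, $B_2\le C/\sqrt{\lambda\nu}$ and $\varpi=O(t^2)$. Since $\lambda^{-1/2}$ is integrable, the first bound in (ii) follows, as does the case $S=\emptyset$.

For $|S|\in\{1,2\}$, we refine the third line of (16). With $\mathbf n=w_\alpha$, write

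$$\chi'_\alpha\,\Gamma(u_\alpha,u_\alpha)=E_{\alpha\alpha}\nabla_{\mathbf n}\chi_\alpha+\chi'_\alpha\Upsilon,\qquad\Upsilon=\Gamma(u_\alpha,u_\alpha)-E_{\alpha\alpha}\nabla_{\mathbf n}u_\alpha.$$

By (12) and (14), $\Upsilon=O(t^2\epsilon)$. By (17), its contribution is $O(\epsilon t^2/\sqrt{\lambda\nu})$. Integration by parts in the direction $\mathbf n$ gives

$$\mathbb E[f\Pi_\alpha\nabla_{\mathbf n}\chi_\alpha]=-\mathbb E[f\chi_\alpha\nabla_{\mathbf n}\Pi_\alpha]+O(1).$$

The first term on the right vanishes if $|S|=1$. If $S=\{\alpha,\beta\}$, it equals $-\mathbb E[f\chi_\alpha\chi_\beta\nabla_{\mathbf n}u_\beta]$.

For distinct channels, Lemma 6(ii) shows that this term is $O(1)$ and that the second line of (16) has expectation $O(\epsilon)$. This proves (ii).

For a critical pair, $\nabla_{\mathbf n}u_\beta=1+O(t^2)$. Using (14), we obtain

$$\mathbb E\mathcal L(f\Pi)=-\tfrac12D_{\alpha\beta}\,\mathbb E[f\chi_\alpha\chi_\beta]+O\big(\epsilon(1+t^2/\sqrt{\lambda\nu})\big).$$

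Integrating in $\lambda$ proves (iii). ∎

### A.3 Stability of the vector field

**Proposition 8.**

*(i) If $G'$ has floor $\nu$, then $\|\Psi(G')-\Psi(G)\|_\delta\le C\psi(\epsilon)/\nu$.*

*(ii) If moreover $G,G'\in\mathcal K_t$ and $z,z'$ are not $\delta$-close, then*

$$|\Psi(G')_{zz'}-\Psi(G)_{zz'}|\le C\epsilon(1+t^3/\sqrt\nu),$$

*unless $(z,z')=(w_\alpha,w_\beta)$ for a critical pair. In that case, the bound holds with the additional term $\frac\gamma2(c^2+Ct)t^2K_{\alpha\beta}|D_{\alpha\beta}|$.*

*(iii) For any $G,G'\in\mathcal K_t$, with no assumption on floors,*

$$\|\Psi(G')-\Psi(G)\|_0\le C\big(\|E\|_0+t^2\|E\|_0^{1/2}\big).$$

*Proof.* Unrolling (4) gives

$$g_{\alpha_0}=r\sum_{j\ge0}L^{-j}\sum_{\alpha_0<\alpha_1<\dots<\alpha_j}\langle v_{\alpha_0},w_{\alpha_1}\rangle\cdots\langle v_{\alpha_{j-1}},w_{\alpha_j}\rangle\langle v_{\alpha_j},b\rangle\prod_{l=0}^j\sigma'(u_{\alpha_l}).$$

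Also, $p_k=rb+L^{-1}\sum w_\beta g_\beta$, where the sum is over layers after $k$. Insert these expressions in $\Psi_{zz'}$, condition on $x$, and use $(\sigma')^2=\sigma'$. We obtain a linear combination of basic expectations with $\vartheta=0$, in which $f$ has the form $\rho_1\langle z,h_k\rangle$, $\rho_1\sigma(u_\alpha)$ or $\rho_2$.

A term with $j$ summed units has $|S|\le j+2$. Its coefficient is a constant times $L^{-j}$ times a product of at most $j+2$ entries of $G$. The summed units form at most two increasing chains, so there are at most $(CL)^j/j!$ such terms for $j\ge1$.

Discard the terms in which a summed unit is $\delta$-close to another one, to $z$, or to $z'$. Removing that unit and counting the ways to reinsert it shows that there are at most $\delta(j+1)(CL)^j/(j-1)!$ of them. Their total contribution is $O(\delta)$.

The remaining terms are $\delta$-separated, and the total variation of their coefficients between $G$ and $G'$ is $O(\epsilon)$. Summing Lemma 7(i) proves (i).

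On $\mathcal K_t$, we have $\langle v_\alpha,b\rangle=O(t)$ and $\langle v_\alpha,w_\beta\rangle=O(t^2)$. Hence a term with $|S|=1$ carries a factor $t$. A term with $|S|\ge2$ carries a factor $t^3$, with the single exception of

$$\gamma\,\langle v_\alpha,b\rangle\langle v_\beta,b\rangle\,\mathbb E[\rho_2\,\sigma'(u_\alpha)\sigma'(u_\beta)]$$

in $\Psi_{w_\alpha w_\beta}$. Lemma 7(ii)–(iii) now gives (ii).

For (iii), let $G''=G+\|E\|_0I_w$. It has floor $\|E\|_0$ and belongs to $\mathcal K_t$ with $3M$ in place of $M$. Compare both $G$ and $G'$ with $G''$, using (ii) with $\delta=0$. Lemma 6(iii) gives $K_{\alpha\beta}\le C\|E\|_0^{-1/2}$, and the claim follows. ∎

### A.4 Consistency of the discretization

The *discretization* of a profile at depth $L$ is the network

$$w_{k,i}=\mathcal W_i(k/L)+\sqrt{\Delta_i(k/L)}\,e_{k,i},\qquad v_{k,i}=\mathcal V_i(k/L),$$

where the $e_\alpha$ are orthonormal and orthogonal to $\mathcal H$. Its Gram matrix $G_L$ has floor $\min\Delta$. Let $\dot G_L$ be the time derivative of $G_L$ prescribed by (6)–(7).

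**Lemma 9.** *Suppose $\min\Delta>0$, and put $\tilde u_{k,i}=U_i(k/L)+\sqrt{\Delta_i(k/L)}\,\xi_{k,i}$. As $L\to\infty$, both $h_k-H(k/L)$ and $u_\alpha-\tilde u_\alpha$ tend to zero in every $L^p$, uniformly in $k$ and $\alpha$. Moreover, $\|\Psi(G_L)-\dot G_L\|_0\to0$.*

*These limits are uniform over profiles with a common size bound, modulus of continuity and positive lower bound on $\Delta$.*

*Proof.* All moments are bounded, so it suffices to work in $L^2$. Conditionally on the restriction of $x$ to $\mathcal H$, the $\tilde u_\alpha$ are independent. The conditional means of $\sigma(\tilde u_\alpha)$ and $\sigma'(\tilde u_\alpha)$ are $\sigma_{\Delta_i}(U_i)$ and $\sigma'_{\Delta_i}(U_i)$, evaluated at $k/L$.

Thus the sum $L^{-1}\sum v_\alpha\sigma(\tilde u_\alpha)$ over the first $k$ layers has conditional variance $O(1/L)$, and its conditional mean is a Riemann sum for $H(k/L)-x$. Since

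$$u_{k,i}-\tilde u_{k,i}=\langle\mathcal W_i(k/L),h_{k-1}-H(k/L)\rangle,$$

Grönwall's inequality proves the first claim. The density of $\tilde u_\alpha$ is bounded, so $\sigma'(u_\alpha)-\sigma'(\tilde u_\alpha)\to0$ as well.

Consider the two backward passes with the common terminal value $b$. They are bounded. By the same conditional variance bound, the continuous one satisfies the summed form of (4) up to $o(1)$. Here we use that the components along the $e_\alpha$ have total norm $O(L^{-1/2})$. Apply Grönwall's inequality, then multiply by the respective values of $\ell'$. We obtain

$$p_k-P(k/L)\to0,\qquad g_{k,i}-\mathcal A_i(k/L)\,\sigma'(\tilde u_{k,i})\to0.$$

Substitute these approximations in $\Psi$ and integrate out the $\xi_\alpha$. This gives (6) for every entry except $(w_\alpha,w_\alpha)$. For that entry, the identities

$$\mathbb E_\xi[\sqrt{\Delta_i}\,\xi_\alpha\sigma'(\tilde u_\alpha)]=\Delta_i\sigma''_{\Delta_i}(U_i),\qquad\mathbb E_\xi[\sigma'(\tilde u_\alpha)^2]=\sigma'_{\Delta_i}(U_i)^2+\mathrm{Var}_\xi\,\sigma'(\tilde u_\alpha)$$

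produce the additional terms in (7). ∎

## B Comparison of approximate trajectories

An *approximate trajectory* is a sequence of paths $G^n(t)\in\mathcal B_R$, of depths $L_n\to\infty$, such that

$$\sup_t\Big\|G^n(t)-G^n(0)-\int_0^t\Psi(G^n(t'))\,dt'\Big\|_0\to0.$$

It is *tied* if $\|G^n(0)-G^0\|_0\to0$. Since $\Psi$ is bounded on $\mathcal B_2$, a tied trajectory stays in $\mathcal B_2$ on a fixed interval $[0,t_0]$ for large $n$. We decrease $t_0$ when needed.

The right-hand sides of (6)–(7) are bounded in terms of the size, because $\Delta\sigma''_\Delta\le\sqrt\Delta$. The overlaps and variances of a solution are therefore Lipschitz in $t$, hence jointly continuous. By Lemma 9 and dominated convergence, the discretizations of a solution form an approximate trajectory.

For two approximate trajectories of the same depths, put $E^n=G'^n-G^n$ and

$$\mathcal E_\delta(t)=\limsup_n\|E^n(t)\|_\delta,\qquad\mathcal E(t)=\sup_{\delta>0}\mathcal E_\delta(t)\le\mathcal E_0(t).$$

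The paths are uniformly Lipschitz up to $o(1)$. So these functions are Lipschitz, and if $\mathcal E_\delta$ vanishes on a compact interval, then $\|E^n\|_\delta\to0$ uniformly on it.

### B.1 Stability with a positive floor

**Lemma 10.** *Suppose that the $G'^n(t)$ have a common floor $\nu>0$ on $[t_1,T]$. If $\mathcal E(t_1)=0$, then $\mathcal E=0$ on $[t_1,T]$. The same holds for $\mathcal E_0$.*

*Proof.* Proposition 8(i) and Fatou's lemma give $\mathcal E_\delta(t)\le C\nu^{-1}\int_{t_1}^t\psi(\mathcal E_\delta+\delta)$. Let $\delta\to0$, or take $\delta=0$ for the second claim. Since $\int_{0^+}d\epsilon/\psi(\epsilon)=\infty$, Osgood's lemma concludes. ∎

### B.2 Short-time expansions

For the rest of Section B, we assume $\mu_1\neq0$. A statement holds *eventually* if, for every $\tau>0$, it holds on $[\tau,t_0]$ for all large $n$.

**Lemma 11.** *There is a constant $M$ such that every tied approximate trajectory eventually satisfies $G^n(t)\in\mathcal K_t$ and*

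$$\langle w_{l,i}-w_{k,i},b\rangle=\frac{m+1}6\,c^3t^3\,\frac{l-k}L+o(t^3).\tag{20}$$

*Here $o(t^3)$ refers to $t\to0$ and is uniform in $n,k,l,i$.*

*Proof.* Estimates below hold up to an additive error that vanishes as $n\to\infty$, and is therefore absorbed on $[\tau,t_0]$. When integrating an estimate that holds only eventually, we start at a small time $\tau'$, at a cost $O(\tau')$, and let $\tau'\to0$.

Since $|\Psi_{v_\alpha v_\alpha}|\le C\|v_\alpha\|$, we have $\|v_\alpha\|=O(t)$. Thus $\|g_\alpha\|_{L^p}$ and $\|\mathsf d(w_\alpha)\|$ are $O(t)$. It follows that $\langle w_\alpha,w_\beta\rangle$ and $\langle w_\alpha,\theta_j\rangle$ move by $O(t^2)$.

In every $L^p$, we then have $F=X_b+O(t)$ and $p_k=rb+O(t)$, and $u_\alpha$ is within $O(t)$ of a standard Gaussian independent of $\Theta x$. Consequently $\mathsf d(v_\alpha)=cb+O(t)$. Integrating gives $\langle v_\alpha,\theta_j\rangle=ct\mathbf 1_{j=1}+O(t^2)$ and $\langle v_\alpha,w_\beta\rangle=O(t^2)$. This proves $G^n(t)\in\mathcal K_t$.

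Let $\alpha=(k,i)$ and $\beta=(l,i)$, with $k<l$. The drift of $\|w_\alpha-w_\beta\|^2$ is $O(t^2)$, so $\|w_\alpha-w_\beta\|=O(t^{3/2})$. By (10), $\|u_\alpha-u_\beta\|_{L^p}=O(t^{3/2})$. Lemma 6(ii) and Markov's inequality give

$$\mathbb E\big[\Lambda^p|\sigma'(u_\alpha)-\sigma'(u_\beta)|\big]\le\mathbb E\big[\Lambda^p\big(\mathbf 1_{|u_\alpha|\le t^{5/4}}+\mathbf 1_{|u_\alpha-u_\beta|>t^{5/4}}\big)\big]=O(t^{5/4}).$$

Next, $\langle b,p_k\rangle=r(1+O(t^3))$. So the drift of $\langle v_\alpha-v_\beta,b\rangle$ is $O(t^{3/2})$, and this quantity is $O(t^{5/2})$. Since $g_\alpha=r\sigma'(u_\alpha)(\langle v_\alpha,b\rangle+O(t^3))$, we obtain

$$\mathbb E[(g_\beta-g_\alpha)\langle b,h_{l-1}\rangle]=O(t^{9/4}).$$

The drift of $\langle w_\beta-w_\alpha,b\rangle$ is therefore

$$-\mathbb E[g_\alpha\langle b,h_{l-1}-h_{k-1}\rangle]+O(t^{9/4})=-\frac{c^2t^2}L\sum_{k\le k'<l}\sum_{j=1}^m\mathbb E[\rho_1\sigma'(u_\alpha)\sigma(u_{k',j})]+O(t^{9/4}).$$

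Let $Z_1,\dots,Z_m$ be independent standard Gaussians, independent of $\Theta x$. As $t\to0$, uniformly on $\mathcal K_t$, the vector $(F,\Theta x,u_\alpha,u_{k',j})$ converges in law to $(X_b,\Theta x,Z_i,Z_j)$, with bounded moments. The sum over $j$ thus tends to

$$\mu_1\sum_j\mathbb E[\sigma'(Z_i)\sigma(Z_j)]=\mu_1\frac{m+1}{2\sqrt{2\pi}}=-\frac{m+1}2\,c.$$

Integrating proves (20). ∎

**Lemma 12.** *Consider solutions on $[0,t_0]$ starting from (8), with $\Delta_0=\Delta_0^n\to0$. The value $\Delta_0^n=0$ is allowed. Eventually, for all $i$ and $s$,*

$$\big|\partial_t\sqrt{2\Delta_i}-3\kappa t^2\big|\le C\big(t^3+t\sqrt{\Delta_i}\big).\tag{21}$$

*Consequently, there is a constant $C_2$ such that, eventually, $\Delta_i(s,t)\ge\nu(t)$, where $\sqrt{2\nu(t)}=\kappa t^3(1-C_2t)$.*

*Proof.* Choose $L_n$ so large that the discretizations form a tied approximate trajectory, and that overlaps and variances vary by at most $1/n$ between neighboring grid points. By Lemma 11, eventually $\langle\mathcal V_i,b\rangle=ct+O(t^2)$, and the following quantities are $O(t^2)$:

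$$\Delta_i(s),\qquad\|\mathcal W_i(s)\|-1,\qquad\langle\mathcal W_i(s),\theta_j\rangle,\qquad\langle\mathcal W_i(s),\mathcal V_j(s')\rangle.$$

In particular, $\mathcal A_i=r(ct+O(t^2))$, where $r$, $F$ and $\rho_j$ now refer to the neural ODE.

Fix $i,s$, and write $x=\zeta\,\mathcal W_i(s)/\|\mathcal W_i(s)\|+x^\perp$. As in (12),

$$\partial_\zeta U_i=1+O(t^2),\qquad U_i=\zeta+O(t^2)(|\zeta|+\Lambda^\perp),$$

where $\Lambda^\perp\ge1$ depends only on $x^\perp$ and has bounded moments.

Change variables from $\zeta$ to $\zeta'=U_i/\sqrt{\Delta_i}$. Both $\zeta$ and $(F,\Theta x)-(\langle b,x^\perp\rangle,\Theta x^\perp)$ are then $O(t)(|\zeta'|+\Lambda^\perp)$. For $\varphi\in\{\Phi(1-\Phi),\phi\}$, it follows that

$$\Delta_i^{-1/2}\,\mathbb E\big[\rho_2\,\varphi(U_i/\sqrt{\Delta_i})\big]=\frac{\mu_2}{\sqrt{2\pi}}\int_{\mathbb R}\varphi+O(t).$$

The same holds with $1$ in place of $\rho_2$ and $\mu_2$. Taking $\varphi=\phi$ and using $|r|\le1+r^2$ shows that the first term of (7) is $O(t\Delta_i)$.

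The variance in (7) equals $\Phi(1-\Phi)$ evaluated at $U_i/\sqrt{\Delta_i}$, and $\int\Phi(1-\Phi)=1/\sqrt\pi$. Hence

$$\partial_t\Delta_i=\frac{\gamma c^2\mu_2}{2\pi}\,t^2\sqrt{2\Delta_i}\,(1+O(t))+O(t\Delta_i).$$

Since $\Delta_i>0$ and $\gamma c^2\mu_2=6\pi\kappa$, this is (21). For $t\ge\tau$, integrating (21) from $\tau^2$ to $t$ gives the lower bound. ∎

### B.3 Selection of the solution

**Proposition 13.** *Let $G^n$ and $G'^n$ be tied approximate trajectories of the same depths. If $G'^n(t)$ eventually has floor $\nu(t)$, then $\mathcal E=0$ on $[0,t_0]$. If both eventually have this floor, then $\mathcal E_0=0$ on $[0,t_0]$.*

*Proof.* **An a priori bound.** Lemma 11 and Proposition 8(iii) give

$$\mathcal E_0(t)\le C\int_0^t\big(\mathcal E_0(t')+t'^2\sqrt{\mathcal E_0(t')}\big)\,dt'.$$

The supremum $Y$ of $\mathcal E_0$ on $[0,t]$ thus satisfies $Y\le CtY+Ct^3\sqrt Y$. For small $t_0$, this implies

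$$\mathcal E_0(t)\le Ct^6.\tag{22}$$

**The amplification rate.** Fix $\delta>0$ and a critical pair that is not $\delta$-close. Put $A(t)=\gamma(c^2+Ct)t^2K_{\alpha\beta}$. Since $G_\lambda$ has floor $\lambda\nu(t)$, Lemma 6(iii) and $\gamma c^2\mu_2=6\pi\kappa$ give, eventually,

$$A(t)\le\frac1t\int_0^1\frac{3+Ct}{\sqrt\lambda}\,d\lambda\le\frac6t+C.\tag{23}$$

Both trajectories satisfy (20), and so does every $G_\lambda$, by linearity. There is thus $t_\delta>0$ such that $|\langle w_\beta-w_\alpha,b\rangle|\ge|c|^3\delta t^3/6$ for $t\le t_\delta$. After decreasing $t_\delta$, Lemma 6(iv) applies. It gives, eventually and for $t\le t_\delta$,

$$A(t)\le\frac1t\int_0^1\min\Big(\frac{3+Ct}{\sqrt\lambda},\frac C\delta\Big)d\lambda\le\frac{6-c_\delta}t+C,\qquad c_\delta>0.\tag{24}$$

**Conclusion.** Apply Proposition 8(ii) with a parameter $\delta'\in(0,\delta]$, and note that $t^3/\sqrt{\nu(t)}$ is bounded. For our pair,

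$$|D_{\alpha\beta}(t)|\le|D_{\alpha\beta}(\tau)|+\int_\tau^t\big(A|D_{\alpha\beta}|+C\|E^n\|_{\delta'}+C\delta'\big)\,dt'+o(1).$$

Every noncritical entry of $E^n$ whose indices are not $\delta$-close satisfies the same inequality without the term in $A$. These entries include the diagonal ones, so together with the $D_{\alpha\beta}$ they control $\|E^n\|_\delta$.

Apply Grönwall's inequality with (23) and (24), and let $n\to\infty$, then $\delta'\to0$. For $\tau\le\min(t,t_\delta)$, we obtain

$$\mathcal E_\delta(t)\le C_\delta\,\tau^{-(6-c_\delta)}\,\mathcal E_0(\tau)+C\int_\tau^t\Big(\frac t{t'}\Big)^6\mathcal E(t')\,dt'.$$

The last constant $C$ does not depend on $\delta$, because that term uses only (23). By (22), the first term vanishes as $\tau\to0$. Taking the supremum over $\delta$ gives

$$\frac{\mathcal E(t)}{t^6}\le C\int_0^t\frac{\mathcal E(t')}{t'^6}\,dt'.$$

The integrand is bounded by (22), so Grönwall's inequality yields $\mathcal E=0$.

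If both trajectories have floor $\nu(t)$, so does every $G_\lambda$. Then $A(t)\le3/t+C$ for all critical pairs, and the same argument applies with $\delta=\delta'=0$. ∎

## C Proofs of the results of the main paper

### C.1 Proof of Proposition 1

**Lower bound and uniqueness.** We have $\sqrt\Delta\,\sigma''_\Delta(u)=\mathbb E[Z\sigma'(u+\sqrt\Delta Z)]$. By the Cauchy–Schwarz inequality, the variance in (7) is at least $\Delta_i\sigma''_{\Delta_i}(U_i)^2$. With $Y=\mathcal A_i\sigma''_{\Delta_i}(U_i)$, this gives

$$\partial_t\Delta_i\ge\Delta_i\,\mathbb E[\gamma Y^2-2Y]\ge-\Delta_i/\gamma.$$

This proves the lower bound. Lemma 10, applied to the discretizations of two solutions, then proves uniqueness.

**Existence.** Realize the initial profile and the $\theta_j$ in a closed subspace $\mathcal H_0\subset\mathcal H$ of infinite codimension. Let $\mathcal F$ be the separable space of square-integrable functions of $(x,y)$. Fix a linear isometry $\mathcal J$ from $L^2(\mathbb R_+;\mathcal F)$ into $\mathcal H_0^\perp$. Consider the integral form of (7), together with

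$$z(t)=z(0)+\int_0^t\mathsf d(z(t'))\,dt'+\sqrt\gamma\,\mathcal J\big(\mathsf g(z(\cdot))\mathbf 1_{[0,t]}\big),\qquad z\in\{\mathcal W_i(s),\mathcal V_i(s)\}.\tag{25}$$

Restrict to profiles of bounded size with $\Delta$ bounded below. The functions $\sigma_\Delta,\sigma'_\Delta,\sigma''_\Delta$ are then Lipschitz in $(u,\Delta)$. By Grönwall's inequality, $H-x$, $U_i$ and $P$ are Lipschitz functions of the profile in every $L^p$, for the supremum norm in $s$. The same follows for $\mathsf d$, for $\mathsf g\in\mathcal F$, and for the right-hand side of (7).

Picard iteration on continuous paths of profiles over $[0,\tau]$ therefore has Lipschitz constant $C(\tau+\sqrt\tau)$. It converges for $\tau$ small, depending only on the initial size and on $\min\Delta$.

Let $\mathcal H_t=\mathcal H_0\oplus\mathcal J(L^2([0,t];\mathcal F))$. If a profile lies in $\mathcal H_t$, then so do the vectors $\mathsf d(z)$, because $\mathcal G_i$ is independent of the restriction of $x$ to $\mathcal H_t^\perp$. Every iterate, and hence the fixed point, thus satisfies $z(t)\in\mathcal H_t$.

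The increment of the last term of (25) over $[t,t+\tau]$ is orthogonal to $\mathcal H_t$. Two such increments have inner product $\gamma\int_t^{t+\tau}\mathbb E[\mathsf g(z)\mathsf g(z')]$. Expanding $\langle z(t+\tau),z'(t+\tau)\rangle$ to first order gives (6).

By the lower bound on $\Delta$, the construction can be restarted as long as the size stays bounded. ∎

### C.2 Proof of Proposition 2

The solutions starting from (8) with $\Delta_0>0$ exist on a common interval $[0,t_0]$, with size at most $2$. Take any two sequences of such solutions with $\Delta_0\to0$, and discretize them at common depths chosen as in Lemma 12. Both eventually have floor $\nu(t)$, so Proposition 13 gives $\mathcal E_0=0$.

The off-diagonal entries of the discretizations control the overlaps, and the diagonal entries then control $\Delta$. Overlaps and variances are therefore uniformly Cauchy as $\Delta_0\to0$.

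For each $t$, the limiting overlaps form a continuous positive semidefinite kernel, so they are realized by a profile. The limiting variances satisfy $\Delta\ge\nu(t)$. By Lemma 9 and Proposition 8(i) with $\delta=0$, the right-hand sides of (6)–(7) are continuous under uniform convergence of overlaps and variances, as long as $\Delta$ is bounded below. Dominated convergence shows that the limit is a solution.

Any two solutions with $\Delta_0=0$ coincide near $t=0$, by Lemma 12 and Proposition 13. Proposition 1 gives continuation and uniqueness at later times. Finally, integrating (21) from $0$ proves (9). ∎

### C.3 Proof of Theorem 3

**SGD is an approximate trajectory.** Let $R>2$ exceed the size of the solution on $[0,T]$. Let $G^q(t)$ be the Gram matrix of the SGD weights, and let $T_q$ be the minimum of $T$ and its exit time from $\mathcal B_R$.

Before $T_q$, a step has the form $z\leftarrow z-\eta Y_z$. Conditionally on the past, the norm of $Y_z-\mathsf g(z)x$ has bounded moments. The increment of $\langle z,z'\rangle$, divided by $\eta$, is

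$$-\langle Y_z,z'\rangle-\langle z,Y_{z'}\rangle+\frac\gamma q\langle Y_z,Y_{z'}\rangle.$$

Since $\|x\|^2/q=1+O(q^{-1/2})$ in every $L^p$, this variable has bounded conditional moments and conditional mean $\Psi(G^q)_{zz'}+O(q^{-1/2})$.

By the Burkholder–Davis–Gundy inequality, the supremum of the accumulated martingale up to $T_q$ is $O(q^{-1/2})$ in every $L^p$. There are polynomially many entries, so a union bound gives

$$\sup_{t\le T_q}\Big\|G^q(t)-G^q(0)-\int_0^t\Psi(G^q)\Big\|_0\to0\quad\text{in probability}.$$

Let $G_L(t)$ be the discretization of the solution. Gaussian concentration and a union bound also give $\|G^q(0)-G_L(0)\|_0\to0$ in probability. By passing to subsequences, we may assume that both limits hold almost surely, and argue pathwise.

**Statement (i).** Pass to a further subsequence along which $T_q\to T'$. Since $\Psi$ is bounded, $T'>0$. We compare $G^q$ with $G_L$ on $[0,T')$.

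If $\Delta_0>0$, Lemma 10 gives $\mathcal E_0=0$. If $\Delta_0=0$, Lemma 12 and Proposition 13 give $\mathcal E=0$ on an initial interval, and Lemma 10 extends this to $[0,T')$.

The paths are Lipschitz up to $o(1)$, so the convergence is uniform up to and including $T_q$. It applies to the diagonal entries, so $G^q(T_q)\in\mathcal B_R$ for large $q$. Hence $T_q=T$, which proves (i).

**Statement (ii).** On $[0,\tau]$, all outer weights have norm at most $C\sqrt\tau+o(1)$. The errors in (ii) and (iii) on this interval are therefore arbitrarily small when $\tau$ is small. So it suffices to treat $[\tau,T]$, where $\Delta\ge\nu$ for some $\nu>0$. Constants may now depend on $\nu$.

The risk $\mathbb E\rho_0(F,\Theta x)$ is a basic expectation with $S=\emptyset$. Lemma 7(i), statement (i) and Lemma 9 prove (ii).

**Statement (iii).** For $\alpha=(k,i)$, put

$$\bar u_\alpha=\langle\bar w_i(k/L),h_{k-1}\rangle,\qquad Q_\alpha=\sigma(u_\alpha)-\sigma_{\Delta_i(k/L)}(\bar u_\alpha).$$

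Limits below are taken as $q\to\infty$, then $a\to0$, uniformly over $t\in[\tau,T]$.

For the network $G_L$, Lemma 9 shows that $Q_\alpha$ approaches $\sigma(\tilde u_\alpha)-\sigma_{\Delta_i}(U_i(k/L))$ in $L^2$. These variables are conditionally independent and centered. Hence $\mathbb E[Q_\alpha Q_\beta]\to0$, uniformly over $\alpha\ne\beta$.

We transfer this to $G^q$ by the interpolation of Lemma 7. For large $L$, the variable $\bar u_\alpha$ is an average of at least $aL/2$ quantities of the form (10). The bounds on $\Gamma$ and $\mathcal L$ therefore hold for it with $\epsilon/a$ in place of $\epsilon$. If $\alpha,\beta$ are not $\delta$-close, we obtain, as in (15),

$$|\mathcal L(Q_\alpha Q_\beta)|\le\frac{C\epsilon}a\Lambda^p\Big(1+\chi(u_\alpha)+\chi(u_\beta)+\frac1L\sum_{\beta'}\chi(u_{\beta'})\Big).$$

By Lemma 6(i), the values of $\mathbb E[Q_\alpha Q_\beta]$ at $G^q$ and $G_L$ differ by at most $C\epsilon/a$. Close pairs form a fraction $O(\delta)$ of all pairs, and $\delta$ is arbitrary. For the SGD network, we conclude that

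$$L^{-2}\sum_{\alpha,\beta}|\mathbb E_x[Q_\alpha Q_\beta]|\to0.$$

All partial sums $L^{-1}\sum v_\alpha Q_\alpha$ thus tend to zero in $L^2$. Statement (i) also gives $\max_{k,i}\|v_{k,i}-\bar v_i(k/L)\|\to0$. Therefore, in $L^2$ and uniformly in $k$,

$$h_k=x+\frac1L\sum_{l\le k}\sum_i\bar v_i(l/L)\,\sigma_{\Delta_i(l/L)}\big(\langle\bar w_i(l/L),h_{l-1}\rangle\big)+o(1).$$

The averages vary by $O(1/(aL))$ across one layer. Moreover, $\Delta$ is uniformly continuous and $|\sigma_\Delta-\sigma_{\Delta'}|\le|\sqrt\Delta-\sqrt{\Delta'}|$. Hence $s\mapsto h_{\lfloor Ls\rfloor}$ satisfies the integral equation of $\bar H$ up to $o(1)$ in $L^2$. The vector field of that equation is uniformly Lipschitz, and Grönwall's inequality concludes. ∎

### C.4 Proof of Corollary 4

By Theorem 3(i), uniformly over $|k-l|\ge\delta L$,

$$\|w_{k,i}-w_{l,i}\|^2=\|\mathcal W_i(k/L)-\mathcal W_i(l/L)\|^2+\Delta_i(k/L)+\Delta_i(l/L)+o_{\mathbb P}(1).$$

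This proves (i).

For (ii), consider a second profile of width $m'$ with $\Delta\equiv0$. Both outputs are continuous functions of the centered Gaussian element of $\mathbb R\times L^2([0,1])^{m+m'}$ formed by $\langle b,x\rangle$ and the functions $\langle\mathcal W_i(\cdot),x\rangle$ of the two profiles. The origin belongs to the support of this element.

At the origin, the second output is zero. The first equals $\int_0^1\sum_i\langle b,\mathcal V_i\rangle\sigma_{\Delta_i}(U_i)\,ds$. This is nonzero for small $t>0$, because $\sigma_{\Delta_i}>0$ and $\langle b,\mathcal V_i\rangle=ct+O(t^2)$. The outputs therefore differ with positive probability. ∎

### C.5 Proof of Proposition 5

No mollification is needed. In (16), the functions $\chi=\sigma''$ and $\chi'=\sigma'''$ are bounded. We let $S$ be a multiset and treat its factors as distinct. With $\delta=0$, this gives $|I(G')-I(G)|\le C^N\|G'-G\|_0$, with no floor. The summation in Proposition 8 then shows that $\Psi$ is Lipschitz on $\mathcal B_R$, uniformly in $L$. Lemma 9 holds for $\Delta\ge0$, because $\sigma'$ is Lipschitz.

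The functions $\sigma_\Delta$, $\sigma'_\Delta$, $\Delta\sigma''_\Delta$ and $\mathrm{Var}_Z\,\sigma'(u+\sqrt\Delta Z)$ are Lipschitz in $(u,\Delta)$ for bounded $\Delta\ge0$. The construction of Section C.1 thus applies, with $\Delta$ replaced by its positive part on the right-hand sides.

The right-hand side of (7) is at most $C\Delta_i$ in absolute value. So $\Delta_i$ stays zero if $\Delta_0=0$, and stays positive otherwise. Uniqueness and Theorem 3 follow as in Sections C.1 and C.3, with Grönwall's inequality in place of Lemma 10 and Proposition 13. ∎
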